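# Universality of Star-Shaped Feasible Sets for Energy Transport Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Locational prices in a steady-state gas market are revenue adequate because the set of feasible injections, although not convex, is star shaped. We ask whether this set has any further structure, and show that it has none. When some pressure is admissible at every node, the feasible sets of gas networks are exactly the compact, semialgebraic, star-shaped sets of balanced injections. For networks without compressors, we determine the closure of the family of feasible sets for every odd increasing flow law. A linear law gives the convex sets, every other power law gives all star-shaped sets, and a nonlinear law without scaling symmetry gives all compact sets containing the origin. Finally, any finite list of dispatches in general position, with any prices that yield positive revenue, occurs at the local market optima of a single pipeline network.

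## I. Introduction

The financial guarantees of a network market depend on the shape of the set of injections that the network can carry. If this set is convex, congestion revenue covers every feasible portfolio of financial transmission rights [1]. For AC power flow the set need not be convex, and this guarantee can fail [2].

For steady-state gas pipelines, Rudkevich and Zlotnik proved that the operator's revenue is nevertheless non-negative [3]. Schewe, Schmidt and Thürauf examined whether sets of feasible nominations are bounded, convex, connected or star shaped in several gas models [4]. Misra, Vuffray, Zlotnik and Rudkevich then identified star-shapedness as a general sufficient condition for revenue adequacy [5]. They derived it for gas networks from the homogeneity of the Weymouth equation, assuming that one pressure is admissible at all nodes. These works establish or refute particular properties of feasible sets. To our knowledge, the converse question has not been considered: *which star-shaped sets actually occur?* The answer determines whether a stronger general guarantee remains to be found.

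Such converse questions have been answered in other fields. The Sonnenschein–Mantel–Debreu theorem describes all aggregate excess demand functions [6]. Universality theorems in the tradition of Mnëv encode arbitrary semialgebraic sets in geometric problems [7], [8]. Closest to our setting, Scellier and Mishra proved that circuits of sources, resistors, diodes and amplifiers approximate all continuous functions [9], and later work examines monotone elements [10] and negative differential conductance [11]. We borrow from [9] the weak coupling of successive layers and the pairing of each signal with its negative. A passive pipeline network has only one kind of element and no internal sources, so its responses inherit the symmetries of the flow law. The issue is whether they inherit anything else that constrains the feasible set.

In this study, we show that for a nonlinear flow law, scaling symmetry is the only such constraint up to arbitrarily small error. For the Weymouth law with compressors, we remove the error and obtain an exact converse to the gas result of [5]. We then prove a corresponding statement about prices.

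Section II presents the model and the classification for general flow laws. Section III gives the exact characterization for gas networks and a consequence for computational complexity. Section IV treats dispatches and prices, and Section V concludes.

## II. General Model and Universality Result

### A. General Flow Network Model

A *flow law* is an odd, strictly increasing bijection $f:\mathbb R\to\mathbb R$. It is necessarily continuous, and we write $g=f^{-1}$. A network is a finite connected graph with oriented edges, called pipes. Trading takes place at $k\ge2$ *terminals* $1,\dots,k$, and $x_i=0$ at all other nodes. With the convention $\phi_{ji}=-\phi_{ij}$, the flows $\phi$, potentials $\pi$ and compression ratios $\alpha$ satisfy

$$\sum_{j\in\partial i}\phi_{ij}=x_i, \tag{1a}$$

$$\alpha_{ij}\pi_i-\pi_j=L_{ij}\,f(\phi_{ij}/w_{ij}), \tag{1b}$$

$$1\le\alpha_{ij}\le\overline\alpha_{ij},\qquad \underline\pi_i\le\pi_i\le\overline\pi_i, \tag{1c}$$

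at all nodes $i$ and pipes $(i,j)$. All limits are positive and finite. The *length* $L_{ij}>0$ and *width* $w_{ij}>0$ describe series and parallel copies of a *unit pipe*, for which $L=w=1$. The network is *passive* if every $\overline\alpha_{ij}=1$. Its *feasible set* $\mathcal S_x$ consists of the terminal injections for which (1) has a solution. It is a compact subset of

$$X=\{x\in\mathbb R^k \mid x_1+\dots+x_k=0\},$$

which we identify with $\mathbb R^{k-1}$ when convenient.

A *gas network* has $f(t)=t|t|$, with $\pi$ the squared pressure. This is the model of [5]. That model also bounds the discharge pressures $\alpha_{ij}\pi_i$, and in our constructions those bounds are taken wide enough to be redundant. We use the hypothesis of [5].

**Assumption 1.** Some $\pi_c$ lies in $[\underline\pi_i,\overline\pi_i]$ for every node $i$.

We say that the assumption holds *strictly* if $\pi_c$ is interior to all these intervals. We need three standard facts about (1a)–(1b) in a passive network.

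- **(P1)** For any nodal injections with sum zero, a solution exists, and its flows and potential differences are unique. Indeed, the flow minimizes a strictly convex coercive function, with the potentials as multipliers [12].
- **(P2)** No flow exceeds the $1$-norm of the injections in magnitude, since flow runs downhill and so decomposes into paths. With (P1), this implies that flows and potential differences depend continuously on the injections.
- **(P3)** If only terminals inject, the largest and smallest potentials are attained at terminals. At any other extremal node, (1a) forces all neighbors to have the same potential.

### B. The Necessary Condition

The *scaling group* of $f$ is

$$\Gamma_f=\{s>0 \mid \text{there is } \kappa>0 \text{ with } f(st)=\kappa f(t)\text{ for all } t\}.$$

**Condition 1.** The set $K\subseteq X$ contains $0$, and $sK\subseteq K$ for every $s\in\Gamma_f$ with $s\le1$.

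For a power law, $\Gamma_f=(0,\infty)$ and Condition 1 says that $K$ is star shaped about the origin. This is the globally star shaped (GSS) property of [5]. The next lemma is the scaling argument of [5], stated for a general law.

**Lemma 1.** *Under Assumption 1, $\mathcal S_x$ satisfies Condition 1. If $f$ is linear, then $\mathcal S_x$ is also convex.*

*Proof.* In terms of $\pi_{ij}=\alpha_{ij}\pi_i$, the constraints (1c) define a convex set containing the constant vector $\pi_c$. Thus $0\in\mathcal S_x$. If $s\in\Gamma_f$ and $s\le1$, then $\kappa\le1$, and

$$(x,\phi,\pi)\mapsto\big(sx,\ s\phi,\ \pi_c+\kappa(\pi-\pi_c)\big)$$

preserves (1). For linear $f$, all constraints are linear in these variables. ∎

### C. Functions Realized by Passive Networks

Let $U_0$ be the space of linear functions on $X$, and define

$$P_n=\operatorname{span}\{f(u)\mid u\in U_n\},\qquad U_{n+1}=\operatorname{span}\{g(F)\mid F\in P_n\}.$$

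These are increasing sequences of spaces of odd continuous functions. Put $U=\bigcup_nU_n$. We will represent functions in $U_n$ by flows, which add at a junction, and functions in $P_n$ by potential drops, which add along a path.

The *base network* consists of a node $o$ and, for each terminal $i$, a path $i\to i'\to o$ of two unit pipes. An *extension* is a passive network obtained from it by adding non-terminal nodes and pipes that do not touch the terminals.

**Lemma 2.** *Let $F_1,\dots,F_p\in P_n$, let $\mathcal B\subset X$ be compact, and let $\theta>0$. There are an extension, non-terminal nodes $a_1,\dots,a_p\ne o$, and $\eta\in(0,1]$ such that the functions $\hat F_r=(\pi_{a_r}-\pi_o)/\eta$ satisfy $|\hat F_r-F_r|\le\theta$ on $\mathcal B$.*

*Proof.* We use induction on $n$. Put $F_0=0$. Since $f$ is odd, each $F_r-F_{r-1}$ is a nonempty sum of terms $Lf(v)$ with $L>0$ and $v\in U_n$. Concatenating these sums gives

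$$F_r=\sum_{j\le J_r}L_jf(v_j),\qquad 1\le J_1<\dots<J_p=J.$$

With $v_{J+1}=0$, write

$$v_j-v_{j+1}=\sum_i w_{ij}\,g(E_i). \tag{2}$$

For $n=0$ we take $E_i=f(x_i)$. For $n\ge1$ we take a finite list $E_i\in P_{n-1}$ in which each function is paired with its negative. In both cases $\sum_ig(E_i)=0$, so adding a constant to the coefficients makes every $w_{ij}$ positive.

There are an extension $\mathcal G$, non-terminal nodes $e_i$, and $\gamma>0$ such that $\hat E_i=(\pi_{e_i}-\pi_o)/\gamma$ is as close to $E_i$ on $\mathcal B$ as we wish. For $n=0$, use the base network with $e_i=i'$ and $\gamma=1$. For $n\ge1$, use the induction hypothesis. Set

$$\hat v_j=\sum_{l\ge j}\sum_iw_{il}\,g(\hat E_i).$$

By (2) and uniform continuity, we can fix $\mathcal G$ so that each $\sum_{j\le J_r}L_jf(\hat v_j)$ is within $\theta/2$ of $F_r$ on $\mathcal B$.

Attach a new path $h_J\to\dots\to h_1\to h_0=o$, in which the pipe $(h_j,h_{j-1})$ has length $\eta L_j$ and width $\eta$. Join every $e_i$ to every $h_j$, $j\ge1$, by a pipe of length $\gamma$ and width $\eta w_{ij}$. If $\eta z_j$ is the flow from $h_j$ to $h_{j-1}$, then

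$$z_j=\sum_{l\ge j}\sum_iw_{il}\,g\Big(\frac{\pi_{e_i}-\pi_{h_l}}{\gamma}\Big),\qquad \pi_{h_j}-\pi_o=\eta\sum_{l\le j}L_lf(z_l). \tag{3}$$

Let $\eta\to0$. All estimates below are uniform for $x\in\mathcal B$. By (P2), potential differences within $\mathcal G$ stay bounded, and by (P3) so do all others. Hence (3) shows that the $z_j$ are bounded, that $\pi_{h_j}-\pi_o=O(\eta)$, and that every new pipe carries a flow $O(\eta)$.

The subnetwork $\mathcal G$ therefore receives balanced injections $x+O(\eta)$. By continuity, $(\pi_{e_i}-\pi_o)/\gamma\to\hat E_i$, and so $z_j\to\hat v_j$. Take $a_r=h_{J_r}$ and $\eta$ small. ∎

The next lemma replaces the separating hyperplane theorem. Its use of smoothing and differentiation to produce products is in the spirit of [13], [14]. Here constant functions are unavailable, so we average over linear maps instead of translations.

**Lemma 3.** *Let $f$ be nonlinear, let $K$ be a compact set satisfying Condition 1, and let $y\in X\setminus K$. Then some $u\in U$ satisfies $u(y)>\max_Ku$.*

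*Proof.* It suffices to find $u$ in the closure $V$ of $U$ under locally uniform convergence.

*Step 1: composition.* The linear space $V$ is closed under the operations

$$(v_1,\dots,v_m)\mapsto g\Big(\sum_j t_jf(v_j)\Big),\qquad t_j\in\mathbb R,$$

because $U$ is and the operations are continuous. Fix a map $\mathbf u:X\to X$ with coordinates in $V$. The continuous functions $\psi$ with $\psi\circ\mathbf u\in V$ form a closed linear space that contains $U_0$ and is closed under the same operations. Hence $\psi\circ\mathbf u\in V$ for all $\psi\in V$.

*Step 2: smoothing.* Let $\mathcal D$ be the set of functions in $V$ that are $C^1$ with bounded gradient on $X\setminus\{0\}$. These functions are Lipschitz. By Step 1, $\mathcal D$ is invariant under invertible linear changes of variable. We claim that every *mean*

$$\psi=g\big(\tau f(\ell_1)+(1-\tau)f(\ell_2)\big),\qquad \tau\in[0,1],\quad \ell_1,\ell_2\in U_0,$$

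is a locally uniform limit of functions in $\mathcal D$.

For a smooth, compactly supported probability density $\rho$ on $(k-1)\times(k-1)$ matrices, put $\psi_\rho(x)=\int\psi(Ax)\rho(A)\,dA$. This is a limit of Riemann sums, so it lies in $V$. It tends to $\psi$ as the support of $\rho$ shrinks to the identity. For invertible $B$,

$$\psi_\rho(Bx)=|\det B|^{1-k}\int\psi(Ax)\,\rho(AB^{-1})\,dA .$$

The right side is smooth in $B$. Since $|\psi|\le\max(|\ell_1|,|\ell_2|)$, its derivative at $B=I$ has norm at most $C|x|$, with $C$ independent of $x$. For $x\ne0$ and small $\xi$, take $B=I+\xi x^T/|x|^2$, so that $Bx=x+\xi$. This shows that $\psi_\rho$ is smooth near $x$ and that $|\nabla\psi_\rho(x)|\le C$, which proves the claim.

*Step 3: multipliers.* Let $\mathcal A$ be the set of bounded continuous functions $m$ on $X\setminus\{0\}$ with $mV\subseteq V$, where products are set to zero at the origin. This is an algebra containing the constants. For $\chi\in\mathcal D$, $\xi\in X$ and $u\in V$, the quotient

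$$\frac{\chi(x+t\,u(x)\xi)-\chi(x)}{t}$$

lies in $V$ by Step 1. As $t\to0$, it tends to $u\,\xi^T\nabla\chi$ uniformly on compact subsets of $X\setminus\{0\}$. It is also bounded by a fixed multiple of $|u(x)|$, and $u(0)=0$. The convergence is therefore locally uniform on $X$, and $\xi^T\nabla\chi\in\mathcal A$.

*Step 4: separation of points.* Since $0\in K$, we have $y\neq 0$. Put $\ell(x)=y^Tx/|y|^2$ and $K'=K\cap\{\ell\ge1\}$. We claim that for each $x\in K'$, some $\chi\in\mathcal D$ has $\nabla\chi(x)\ne\nabla\chi(y)$. Otherwise, by invariance,

$$\nabla\chi(Ax)=\nabla\chi(Ay)\quad\text{for all }\chi\in\mathcal D\text{ and all invertible }A. \tag{4}$$

Suppose that $x$ and $y$ are linearly independent. By (4), $\nabla\chi$ agrees at any two independent vectors, so it is constant. Thus every $\chi\in\mathcal D$ is linear, and so is every mean. In particular $g\big((f(a)+f(b))/2\big)$ is linear in $(a,b)$. It is symmetric and equals $a$ when $b=a$, so it equals $(a+b)/2$. This is Jensen's equation for the odd continuous function $f$. Hence $f$ is linear, a contradiction.

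Suppose instead that $x=sy$, where $s=\ell(x)\ge1$. By (4), $\chi(sz)-s\chi(z)$ has zero gradient for $z\ne0$, so it vanishes. Passing to the means with $\ell_2=0$ gives

$$g(\tau f(st))=s\,g(\tau f(t))\qquad\text{for all } t\in\mathbb R,\ \tau\in[0,1].$$

For $0<t'<t$, the choice $\tau=f(t')/f(t)$ yields $f(st')/f(t')=f(st)/f(t)$. Hence $s\in\Gamma_f$, and Condition 1 gives $y=s^{-1}x\in K$. This is again a contradiction.

*Step 5: conclusion.* By Step 4 and compactness, some finite sum

$$D=\sum_j|\nabla\chi_j-\nabla\chi_j(y)|^2,\qquad \chi_j\in\mathcal D,$$

is positive on $K'$. By Step 3 it lies in $\mathcal A$, and we rescale it so that $0\le D\le1$. Then $u=(1-D)^N\ell$ lies in $V$, and $u(y)=1$. On $K\setminus K'$ we have $u\le\max(\ell,0)<1$. On $K'$ we have $u<1$ once the integer $N$ is large. ∎

### D. Universality

Let $K_\epsilon$ denote the open $\epsilon$-neighborhood of $K$ in $X$. Our first main result is the converse of Lemma 1.

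**Theorem 1 (Universality).** *Let $K\subset X$ be compact. Suppose either that $f$ is nonlinear and $K$ satisfies Condition 1, or that $f$ is linear and $K$ is convex with $0\in K$. For every $\epsilon>0$, there is a passive network that satisfies Assumption 1 strictly and has*

$$K\subseteq\mathcal S_x\subseteq K_\epsilon .$$

*Proof.* Put

$$M=1+2f\big(\max_{x\in K}\|x\|_1\big),\qquad \mathcal B=\{x\in X\mid \|x\|_\infty\le g(2M)\}.$$

Then $K\subseteq\mathcal B$. For each $y\in\mathcal B\setminus K_\epsilon$, there is $u\in U$ with $u(y)>\max_Ku\ge0$. This follows from Lemma 3, or from a separating hyperplane in the linear case. A positive multiple $F$ of $f(u)$ then satisfies $\max_KF<1<F(y)$.

By compactness, there are $F_1,\dots,F_p$ in some $P_n$ with $\max_rF_r<1$ on $K$ and $\max_rF_r>1$ on $\mathcal B\setminus K_\epsilon$. Lemma 2 gives an extension whose functions $\hat F_r$ satisfy the same strict inequalities. Fix $\pi_c>M$. Give every node the limits $\pi_c\pm M$, except that

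$$\underline\pi_o=\pi_c-\eta/2,\qquad \overline\pi_{a_r}=\pi_c+\eta/2\quad(r=1,\dots,p). \tag{5}$$

Assumption 1 holds strictly.

Let $x\in\mathcal S_x$. Terminal $i$ meets only one pipe, a unit pipe, so $|f(x_i)|\le2M$ and $x\in\mathcal B$. By (5), every $\hat F_r(x)\le1$. Hence $x\in K_\epsilon$.

Conversely, let $x\in K$, and solve (1a)–(1b) with $\pi_o=\pi_c-\eta/2$. Each terminal is two unit pipes away from $o$, so (P2) gives $|\pi_i-\pi_o|\le M-1$ at the terminals. By (P3), this holds at all nodes. Since also $\hat F_r(x)<1$, all limits are met. ∎

**Corollary 1.** *Consider the feasible sets of networks with law $f$ that satisfy Assumption 1, with or without compressors. Their closure in the Hausdorff metric consists of exactly:*

1. *the compact convex sets containing $0$, if $f$ is linear;*
2. *the nonempty compact GSS sets, if $f(t)=\operatorname{sgn}(t)|t|^\nu$ with $\nu>0$ and $\nu\ne1$;*
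3. *all compact sets containing $0$, if $f$ is nonlinear and $f'(0)$ exists in $(0,\infty)$.*

*Proof.* Convexity and Condition 1 pass to Hausdorff limits. By Lemma 1 and Theorem 1, it remains to show that $\Gamma_f=\{1\}$ in case 3. Otherwise $\Gamma_f$ contains some $s<1$, with $\kappa=\lim_{t\to0}f(st)/f(t)=s$. Then $f(t)/t=f(s^nt)/(s^nt)\to f'(0)$ for each $t\ne0$, so $f$ is linear. ∎

Case 2 includes the Weymouth and Hazen–Williams laws. Case 3 includes $f(t)=\delta t+t|t|$ for every $\delta>0$. Thus an arbitrarily small laminar term removes the geometric restriction altogether.

## III. Exact Property for Steady-State Gas Flow

For the Weymouth law, compressors allow the approximation in Theorem 1 to be replaced by equality. Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. As in [7], [8], we first reduce to elementary equations and then build a component for each.

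### A. A Normal Form

A *Pythagorean cone* is a set $\mathcal C$ of vectors $z=(z_0,\dots,z_n)\ge0$ defined by finitely many homogeneous linear equations and equations $z_a^2+z_b^2=z_c^2$. We also require that, for some $B\ge1$, every $z\in\mathcal C$ satisfies $z_j\le Bz_0$ for all $j$.

**Lemma 4.** *Every nonempty compact semialgebraic set $K\subset X$ equals $\Lambda(\mathcal C\cap\{z_0=1\})$ for some Pythagorean cone $\mathcal C$ and linear map $\Lambda:\mathbb R^{n+1}\to X$.*

*Proof.* By the finiteness theorem [15, Thm. 2.7.2], a closed semialgebraic set has the form $\bigcup_i\bigcap_j\{p_{ij}\ge0\}$ for finitely many polynomials $p_{ij}$. Thus $x\in K$ if and only if there are $u_{ij}\ge0$ with

$$u_{ij}^2=p_{ij}(x)^2,\qquad \prod_i\sum_j\big(u_{ij}-p_{ij}(x)\big)=0 .$$

Introduce a variable for each intermediate result in these expressions, computing products by $4ab=(a+b)^2-(a-b)^2$. Then $K$ is a coordinate projection of a set $Y$ defined by affine equations, sign conditions $y_j\ge0$, and equations $y_b=y_a^2$. Every coordinate on $Y$ is a continuous function of $x\in K$, so all coordinates are bounded in magnitude by some $M$.

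For each equation $y_b=y_a^2$, define the affine functions

$$v=y_a+M+1,\qquad \omega=y_b+2(M+1)y_a+(M+1)^2 .$$

The equation is equivalent to $v^2=\omega$, and hence to

$$(2v)^2+(\omega-1)^2=(\omega+1)^2. \tag{6}$$

The functions $2v$ and $\omega\pm1$ are non-negative on $Y$, because $v\ge1$ there.

Let $A(y)$ be the vector listing the constant $1$, all $M\pm y_j$, the sign-constrained variables, and all triples $(2v,\omega-1,\omega+1)$. Let $W$ be the span of the vectors $A(y)$ for which $y$ satisfies the affine equations. Let $\mathcal C$ consist of the non-negative vectors in $W$ that satisfy the equations (6). Then $\mathcal C\cap\{z_0=1\}=A(Y)$.

Every $z\in W$ is a value of the linear map of $(z_0,y)$ obtained by homogenizing $A$. If $z\ge0$, the coordinates $Mz_0\pm y_j$ force $|y_j|\le Mz_0$, which gives the bound $B$. The same coordinates recover $y$, and hence $x$, as a linear function of $z$. This defines $\Lambda$. ∎

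### B. Realization by a Pipeline Network

**Lemma 5.** *Let $\mathcal C$ be a Pythagorean cone and let $\Lambda:\mathbb R^{n+1}\to X$ be linear. Some gas network satisfying Assumption 1 has $\mathcal S_x=\Lambda(\mathcal C\cap\{z_0\le1\})$. Raising one lower pressure limit changes its feasible set to $\Lambda(\mathcal C\cap\{z_0=1\})$.*

*Proof.* All pipes have length one, so a pipe of width $w$ with drop $\Delta\ge0$ carries the flow $w\sqrt\Delta$. Put $\pi_c=B^2+1$. A *pinned* node has both limits equal to $\pi_c$. A *high* node has limits $[\pi_c,\pi_c+B^2]$, and a *low* node has limits $[\pi_c-B^2,\pi_c]$. Pipes have width one and no compressor unless stated otherwise.

*Variables.* For each $j$, take a high node $j^+$, a low node $j^-$, and a pinned node joined to both. Reduce the upper limit at $0^+$ to $\pi_c+1$. Define $z_j=(\pi_{j^+}-\pi_c)^{1/2}$. Then $z_0\le1$, and balance at the pinned node says that $\pi_{j^-}=\pi_c-z_j^2$.

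*Linear equations.* Given a form $\sum_jt_jz_j$, join a new pinned node to each $j^+$ with width $1+\max(t_j,0)$ and to each $j^-$ with width $1+\max(-t_j,0)$. Its net inflow is $\sum_jt_jz_j$. Use one such non-terminal node for each linear equation of $\mathcal C$. Let terminal $i$ be such a node for the form $-(\Lambda z)_i$, so that its balance reads $x_i=(\Lambda z)_i$.

*Quadratic equations.* For $z_a^2+z_b^2=z_c^2$, take a new low node $v$ and new pinned nodes $m,m'$. Pipes $b^+\to m\to v$ carry the flow $z_b$ and force $\pi_v=\pi_c-z_b^2$. A pipe $a^+\to v$ then carries $(z_a^2+z_b^2)^{1/2}$. A pipe $v\to m'$ with a compressor carries the sum of these two flows. Pipes from $m'$ to $b^-$ and $c^-$ carry $z_b$ and $z_c$. Balance at $m'$ therefore reads $(z_a^2+z_b^2)^{1/2}=z_c$.

*Return flow.* Add a pinned node $o$, and pipes $o\to j^+$ and $j^-\to o$ with compressors for every $j$.

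Assumption 1 holds. By construction, every feasible state has $x=\Lambda z$ for some $z\in\mathcal C$ with $z_0\le1$.

Conversely, take such a $z$ and assign the pressures above. They respect the limits because $z_j\le B$. They determine the flows in the pipes without compressors, and none of these flows enters a high node or leaves a low node. Each high or low node meets exactly one compressor pipe, to which we assign the non-negative flow that balances the node. All pinned nodes other than $o$ then balance, with $x=\Lambda z$. So does $o$, because $\sum_ix_i=0$.

Every compressor pipe $(i,j)$ has $\pi_j\ge\pi_i\ge1$. Its flow lies in $[0,2B\Sigma]$, where $\Sigma$ is the total width of the pipes without compressors. The required ratio thus satisfies

$$1\le\alpha_{ij}=\frac{\pi_j+\phi_{ij}^2}{\pi_i}\le 2B^2+1+4B^2\Sigma^2,$$

and we take the right side as $\overline\alpha_{ij}$. Finally, raising the lower limit at $0^+$ to $\pi_c+1$ imposes $z_0=1$. ∎

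**Theorem 2.** *A nonempty set $K\subset X$ is the feasible set of a gas network if and only if it is compact and semialgebraic. It is the feasible set of a gas network satisfying Assumption 1 if and only if it is, in addition, GSS.*

*Proof.* The solution set of (1) is compact and semialgebraic. So is its projection $\mathcal S_x$, by the Tarski–Seidenberg theorem [15]. Lemma 1 gives the GSS property under Assumption 1.

For the converse, apply Lemmas 4 and 5. The second network of Lemma 5 has feasible set $K$. Since $\mathcal C$ is a cone on which $z_0=0$ forces $z=0$, the first network has feasible set $\{sx\mid s\in[0,1],\,x\in K\}$. This equals $K$ when $K$ is GSS. ∎

Flow maximization is known to be NP-hard in potential networks with switches [16]. Lemma 5 determines the exact complexity for a model with no discrete decisions. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to the real solvability of a system of integer polynomial equations and inequalities.

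**Corollary 2.** *For two-terminal gas networks with rational data that satisfy Assumption 1, deciding whether a positive quantity can be shipped is $\exists\mathbb R$-complete. It remains hard when the maximum quantity is promised to be $0$ or $1$.*

*Proof.* Membership is immediate from (1). It is $\exists\mathbb R$-complete to decide whether a system of equations $y_a=1$, $y_a+y_b=y_c$ and $y_ay_b=1$ has a solution with all variables in $[1/2,2]$ [8, Thm. 7 of the arXiv version]. Given such a system, use the non-negative coordinates $z_0$, $y_j$, $y_j-z_0/2$ and $2z_0-y_j$, and homogenize the affine equations. Replace each $y_ay_b=1$ by

$$(4y_a-y_b)^2+(4z_0)^2=(4y_a+y_b)^2,$$

with a new coordinate for each of the three forms, all of which are non-negative on the allowed range. This gives a Pythagorean cone with $B=10$, which differs from $\{0\}$ exactly when the system is solvable. Apply Lemma 5 with $\Lambda z=(z_0,-z_0)$. The construction takes polynomial time. ∎

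## IV. Local Property for Gas Prices

Consider the optimal gas flow problem with linear bids $c\in\mathbb R^k$ and no fixed outflows:

$$\min\ c^Tq\quad\text{s.t.}\quad \underline q\le q\le\overline q,\quad x=q,\quad\text{and (1)}. \tag{7}$$

The prices $\lambda$ are the multipliers of $x-q=0$, and the revenue is $\mathcal R=-\lambda^Tx$. If the network model is convex, the outcomes $(x^r,\lambda^r)$ of different markets on one network obey

$$(\lambda^r)^T(x^s-x^r)\ge0\qquad\text{for all } r,s. \tag{8}$$

These are the inequalities that fund transmission rights [1]. For gas networks, [5] gives $\mathcal R\ge0$ at each regular local optimum. We show that no relation between different outcomes in general position takes the place of (8).

**Theorem 3.** *Let $x^1,\dots,x^N\in X$ be pairwise linearly independent vectors with no zero entries. Let $\lambda^1,\dots,\lambda^N\in\mathbb R^k$ satisfy $\mathcal R^r=-(\lambda^r)^Tx^r>0$. There is a passive gas network with $Nk(k-1)+2k+1$ nodes, satisfying Assumption 1 strictly, with the following property for every $r$. If $c=\lambda^r$ and $\underline q<x^r<\overline q$, then $x^r$ is a strict local optimum of (7), the active constraint gradients there are linearly independent, and the prices are $\lambda^r$.*

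In particular, $x^r$ is the unique global optimum when the nomination limits are close enough to $x^r$.

*Proof.* *Step 1: interpolation.* Let $\Omega$ be the set of linear forms on $X$ that vanish at no $x^r$. For $\ell\in\Omega$, the function $f(\ell)$ agrees near $x^r$ with the quadratic form $\operatorname{sgn}(\ell(x^r))\,\ell^2$. Let $T(\ell)$ be the $N$-tuple of these forms.

The tuples $T(\ell)$ span the space of all $N$-tuples of quadratic forms. To see this, note that an annihilating functional gives quadratic polynomials $p_r$ with

$$\sum_r\operatorname{sgn}(\ell(x^r))\,p_r(\ell)=0\qquad(\ell\in\Omega).$$

The hyperplanes $\{\ell\mid\ell(x^r)=0\}$ are distinct. For each $r$, there are therefore two open regions of $\Omega$ whose sign patterns differ only at $r$. Subtracting the two resulting polynomial identities gives $p_r=0$. Since squares span the quadratic forms, the functional is zero.

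Choose forms whose tuples are a basis, and append their negatives. This gives $\ell_1,\dots,\ell_J$ with $J=Nk(k-1)$. Since $T(-\ell)=-T(\ell)$, every tuple is a combination of the $T(\ell_j)$ with positive coefficients. Let $\Pi_r$ be the orthogonal projection of $X$ onto the complement of $x^r$, and put

$$Q_r(x)=\big((\lambda^r)^Tx/\mathcal R^r\big)^2+|\Pi_rx|^2 .$$

This form is positive definite on $X$, and its differential at $x^r$ is $-2\lambda^r/\mathcal R^r$. Choose $L^0>0$ so that $\sum_jL^0_jf(\ell_j)=Q_r$ near each $x^r$.

*Step 2: the network.* Use the construction in Lemma 2 with $n=0$, $p=1$ and $v_j=\ell_j$, leaving $L$ and $\eta$ as parameters. The widths $w_{ij}$ in (2) do not depend on them. Let $\sigma_i$ be the flow from $i'$ to $o$, and put $H_l=\sum_{j\le l}L_jf(z_j)$. The network equations become

$$\sigma_i+\eta\sum_lw_{il}\,g\big(f(\sigma_i)-\eta H_l\big)=x_i,$$

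$$z_j=\sum_{l\ge j}\sum_iw_{il}\,g\big(f(\sigma_i)-\eta H_l\big).$$

At $\eta=0$, their solution is $\sigma=x$ and $z_j=\ell_j(x)$. At $x=x^r$, all arguments of $f$ and $g$ are nonzero, so the equations are smooth nearby. Their Jacobian in $(\sigma,z)$ at this point is block triangular with identity diagonal blocks.

By the implicit function theorem, $\hat F(x,L,\eta)=H_J$ is smooth near each $(x^r,L^0,0)$. For $\eta=0$ it equals $\sum_jL_jf(\ell_j(x))$. For $\eta>0$ it equals $(\pi_{h_J}-\pi_o)/\eta$, by (P1).

*Step 3: exact prices.* By Step 1, the linear map $L\mapsto\big(d_x\hat F(x^r,L,0)\big)_r$ is onto the space of $N$-tuples of linear forms on $X$. A second use of the implicit function theorem gives $L(\eta)\to L^0$ with

$$d_x\hat F(x^r,L(\eta),\eta)=-2\lambda^r/\mathcal R^r\quad\text{on }X,\qquad r=1,\dots,N. \tag{9}$$

Fix $\eta\in(0,1]$ so small that $L(\eta)>0$ and that, at every $x^r$, the Hessian of $\hat F$ is positive definite and all flows are nonzero. The function $\hat F$ is positively homogeneous of degree two in $x$. Euler's identity and (9) therefore give $\hat F(x^r)=1$.

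*Step 4: optimality.* Assign pressure limits as in Theorem 1, with $a_1=h_J$ and $M=1+2f(\max_r\|x^r\|_1)$. Each $x^r$ is feasible, and only the two limits (5) bind there. For feasible $x\ne x^r$ near $x^r$, strict convexity gives

$$1\ge\hat F(x)>1-2(\lambda^r)^T(x-x^r)/\mathcal R^r .$$

Thus $(\lambda^r)^Tx>(\lambda^r)^Tx^r$, and $x^r$ is a strict local optimum.

Since all flows are nonzero, the linearization of (1a)–(1b) is a connected network of positive resistors. These equations therefore have independent gradients and define a manifold with coordinates $(x,\pi_o)\in X\times\mathbb R$. On it, the two active constraints bound $\pi_o$ and $\pi_o+\eta\hat F(x)$, whose differentials are independent by (9). Hence the multipliers exist and are unique. Stationarity in $q$ gives $\lambda=c=\lambda^r$. ∎

Taking all $\lambda^r$ equal shows that a market with three participants and no compressors can have arbitrarily many strict local optima, with arbitrary positive revenues.

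## V. Conclusions

We have determined which feasible sets occur in potential-driven transport networks: exactly for gas networks with compressors, and up to approximation for passive networks with any flow law. For gas markets, the star-shaped property used in [5] is the only geometric property that a common admissible pressure provides, beyond compactness and semialgebraicity. A stronger guarantee on transmission rights, local optima or tractability must therefore rest on further assumptions about the network.

Our constructions indicate which assumptions could help. The passive networks use widely differing pipes and a narrow common pressure interval, and Theorem 1 gives no bound on their size. The exact construction fixes some pressures and recirculates gas. We do not claim that existing pipelines behave in this way. In particular, a passive network with identical limits at all nodes has a centrally symmetric feasible set, and we leave the characterization of that smaller family open.
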